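\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Enc}{\operatorname{Enc}}
\newcommand{\Dec}{\operatorname{Dec}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\mon}{\mathsf{m}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Self-Correcting Sequential Memory with Exponential Capacity\\ in Noisy Kuramoto Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
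\maketitle

\begin{abstract}
Oscillator networks can hold exponentially many static memories. To recall
memories in a programmable order, Guo and Pasqualetti add a controller that
switches the coupling weights and is as large as the list of memories. We prove
that the Kuramoto model needs no such controller, even when every oscillator is
noisy. For any routing rule computable in linear space, we construct an
autonomous network of $O(m)$ oscillators with bounded degree, fixed bounded
symmetric positive weights, and two natural frequencies. It holds $2^m$ binary
phase patterns, the words of an error-correcting code, and recalls them in the
order selected by an $m$-bit program in its initial state. The noise does not
decrease with $m$. Nevertheless, with probability at least $1-2^{-m}$, the first
$2^m$ terms of the sequence are all recalled in order, up to a small mean phase
error. This remains true under a small adversarial disturbance. The number of
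patterns and the lifetime are exponential in the size of the \emph{whole}
system, and at bounded coupling both are optimal up to the constant in the
exponent. The dwell time is polynomial in $m$ for polynomial-time rules. Our
constants are large and are not optimized.
\end{abstract}

\section{Introduction}

A static memory has to stay where it is. A \emph{sequential} memory has a harder
task, because it must leave each pattern when its program says so and must not
leave because of noise. Networks of coupled oscillators are a candidate
substrate for both tasks \cite{AP}. On a honeycomb graph, $n$ Kuramoto
oscillators have exponentially many stable phase-locked configurations
\cite{Ogr}. It is natural to ask whether $n$ oscillators can also \emph{traverse}
exponentially many patterns, on their own and in a programmable order.

Guo and Pasqualetti \cite{GP} proposed an architecture with this aim. Each of
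$M$ patterns has its own vector of coupling weights. A recognition vector and an
attention vector, each with $M$ coordinates, switch among these weights according
to a routing matrix. The number $M$ can be exponential in the number of
oscillators. However, the full system has at least $2M$ state variables, so its
capacity is only linear in its total size. The routing is also performed by
components that are not oscillators, and the analysis has no dynamical noise.

There are three obstacles to removing the controller. First, symmetric coupling
gives signals no preferred direction, since an oscillator is pulled by every
oscillator that it pulls. Second, there is no external clock, so the timing has
to come from oscillators that are themselves noisy. Third, when the coupling per
oscillator is bounded, noise makes each oscillator slip at a positive rate. Over
an exponentially long run there will be moments when a positive fraction of the
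network slips at once. In this paper we overcome these obstacles inside the
standard Kuramoto model.

\subsection*{Main contributions}

Our main result, Theorem~\ref{thm:main}, gives a noisy Kuramoto network of $n$
oscillators that recalls $2^{\Omega(n)}$ patterns in a programmed order and fails
with probability $2^{-\Omega(n)}$. Here $n$ counts every state variable. The
degrees, the weights, and the noise intensity do not scale with $n$. The patterns
are codewords, and the order can be given by any rule computable in linear space.
The program is held in the phases, so one network serves all programs of a rule
and can be reprogrammed during a run (Corollary~\ref{cor:switch}).
Proposition~\ref{prop:upper} shows that a network with bounded coupling cannot
have more than $e^{O(n)}$ separated patterns or a lifetime longer than $e^{O(n)}$.

The proof realizes the weight switching of \cite{GP} with fixed weights. Two
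twisted pentagons, whose nodes are replaced by synchronized populations, form a
clock that repairs itself. Fast oscillators driven by this clock create
couplings that turn on and off during each period. These couplings make a third
group of oscillators perform one step of an error-correcting computation. The
key estimates hold even for an oscillator that starts opposite to its intended
phase, which prevents phase slips from accumulating.

\subsection*{Related work}

Recent Hopfield-type sequence memories \cite{Chaudhry,Karuvally,Betteti} keep
the list of patterns in their parameters, as does \cite{GP}. Their size therefore
grows at least linearly with the number of patterns. Long orbits with few
parameters are known for threshold networks with asymmetric weights and
synchronous updates. Muscinelli et al.\ \cite{Muscinelli} obtain an orbit of
length $2^n$, which leaves no room for error correction. Kumar et al.\
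\cite{Kumar} obtain $\exp(\Omega(n/\log^2n))$ cycles of length
$\exp(\Omega(\sqrt n/\log n))$ that recover from random flips of almost half of
the initial state. We tolerate a much smaller fraction of errors, but the errors
may recur throughout the run, the length is $\exp(\Omega(n))$, the order is
programmable, and no update clock is supplied. \v{S}\'ima and Orponen \cite{Sima}
showed that noiseless continuous-time Hopfield networks can compute despite
having symmetric weights.

Logic with phases $0$ and $\pi$ goes back to the parametron \cite{Goto}, which
uses an external pump. The closest antecedent of our logic layer is the work of
Machado et al.\ \cite{Machado}. They simulate cellular automata by alternately
pinning two sets of Langevin oscillators, and we borrow this schedule. Their
model uses a noiseless periodic drive and engineered many-body potentials, and
they support its error statistics numerically. Here the drive and the potentials
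are both generated by noisy pairwise sinusoidal coupling.

Reliable storage and computation with discrete noisy components have a long
history \cite{Taylor,Spielman,Gacs}, with recent progress on adversarial faults
\cite{Anshu,ConstFrac}. We need a discrete scheme with fixed wiring, linear size,
and tolerance to a constant fraction of faults, and we prove the required
version as a tool. It combines expander codes and their decoder \cite{SS,Zemor},
codes over group algebras as in \cite{PK}, the basis of Jennings \cite{Jennings},
and counter machines \cite{FMR}.

\section{Encoding memory sequences in a noisy network}\label{sec:setting}

We study the Kuramoto network
\begin{equation}\label{eq:model}
d\theta_i=\Bigl(\omega_i+\sum_{j=1}^n a_{ij}\sin(\theta_j-\theta_i)+\xi_i(t)\Bigr)dt+dW_i,
\qquad i=1,\dots,n,
\end{equation}
where the $W_i$ are independent standard Brownian motions. Any other fixed noise
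amplitude $s>0$ is covered by rescaling time, which multiplies the weights and
frequencies by $s^2$. The disturbance $\xi$ is a progressively measurable process
and is not part of the design. For an angle $u$ we write $|u|$ for its distance
to $0$ on the circle. Memories are read from the vector $\bd(t)$ of phase
differences across $N$ designated \emph{readout edges}, and we compare such
vectors by the mean phase error
$\|\bd-\bd'\|=\frac1N\sum_e|\delta_e-\delta'_e|$. Throughout, $\rho=1/12800$.

\begin{definition}[Routing rule]
A \emph{routing rule} is a family of maps $F_p:\{0,1\}^m\to\{0,1\}^m$, indexed by
$m\ge1$ and by \emph{programs} $p\in\{0,1\}^m$, such that one Turing machine
computes $(p,x)\mapsto F_p(x)$ using $O(m)$ tape cells. Its worst-case running
time is denoted by $t_F(m)$. The space bound implies $t_F(m)\le2^{O(m)}$.
\end{definition}

For example, $F_p(x)$ may be $x+p$ modulo $2^m$. The program may also describe a
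Boolean circuit, or an arbitrary successor table on $\Theta(m/\log m)$ memories.

\begin{theorem}[Programmable recall under noise]\label{thm:main}
For every routing rule $F$ there are constants $C\ge1$ and $\varepsilon_0>0$ such
that, for every $m$, there is a network \eqref{eq:model} with the following
properties.
\begin{enumerate}
\item[(i)] It has $n\le Cm$ oscillators and maximum degree at most $C$. Its
parameters satisfy $a_{ij}=a_{ji}\in\{0\}\cup[1/C,C]$ and $\omega_i\in\{0,1\}$.
\item[(ii)] It has $N\ge m$ readout edges and patterns $\bd^x\in\{0,\pi\}^N$,
$x\in\{0,1\}^m$, with $\|\bd^x-\bd^y\|\ge\pi\rho$ for $x\ne y$.
\item[(iii)] For all $p,x_0\in\{0,1\}^m$ there is a cue $\theta^{p,x_0}$ that
starts the sequence $x_{k+1}=F_p(x_k)$ in the following sense. Suppose that
\[
\sum_i|\theta_i(0)-\theta_i^{p,x_0}|\le\varepsilon_0n
\qquad\text{and}\qquad
\sum_i|\xi_i(t)|\le\varepsilon_0n\quad\text{for all }t .
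\]
Then, with probability at least $1-2^{-m}$, there are times
$0=T_0<T_1<\dots<T_{2^m}$ such that, for every $0\le k<2^m$,
\[
m+8\le T_{k+1}-T_k\le Cm^Ct_F(m)
\qquad\text{and}\qquad
\|\bd(t)-\bd^{x_k}\|\le\frac\rho{10}\quad\text{on }[T_k,T_{k+1}-8].
\]
\end{enumerate}
\end{theorem}

The error in (iii) is much smaller than the separation in (ii), so the readout
determines $x_k$ exactly. Each pattern is held for at least $m$ time units, and
each transition takes at most $8$. The disturbance can account for a small
mismatch in all the weights and frequencies, or for bounded adversarial forces on
a small fraction of the oscillators.

The rest of this section describes what the oscillators will compute. The three
lemmas below are proved in the Appendix. For $\ell\ge2$ let
\[
G=\{g\in\mathrm{SL}_2(\mathbb Z/2^\ell):g\equiv I\bmod 2\},\qquad |G|=8^{\ell-1},
\]
and let $R=\mathbb F_2[G]$ be its group algebra. With
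$g_0=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$, the multiset
$S_0=\{I,-I,g_0^{\pm1},(g_0^\top)^{\pm1}\}$ generates $G$. We will eventually
take $|G|$ proportional to $m$. \emph{All constants are independent of $\ell$ and
$m$, and $\ell$ is assumed large.} A Boolean map is \emph{local} if each output
bit depends on boundedly many input bits and each input bit affects boundedly
many output bits.

\begin{lemma}[The pattern code]\label{lem:code}
There are a multiset $S$ of elements of $G$, of constant size $\Delta$, and a
vector $\bc\in R^S$ with one entry equal to $1$, with the following properties.
For $X\in R$, regard $X\bc=(X\bc_s)_{s\in S}$ as a binary word of length
$N=\Delta|G|$ indexed by $G\times S$.
\begin{enumerate}
\item[(i)] The operator $Pw(g)=\Delta^{-1}\sum_{s\in S}w(gs)$ is symmetric and has
norm at most $1/2$ on functions of mean zero.
\item[(ii)] If $X\ne0$, then $X\bc$ has more than $\rho N$ ones.
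\item[(iii)] There is a local map $\Dec$ such that every set $E$ of at most
$\rho N$ positions admits a set $E'$, with $|E'|\le|E|/2$, for which $\Dec$ sends
any word that agrees with $X\bc$ outside $E$ to a word that agrees with $X\bc$
outside $E'$.
\end{enumerate}
\end{lemma}

A \emph{register machine} has a finite control and finitely many registers
$X_i\in R$. In one step the control observes which registers are zero, changes
its state, and performs one of the operations
\[
X_i\leftarrow X_j,\qquad X_i\leftarrow X_i+X_j,\qquad X_i\leftarrow X_i+1,\qquad
X_i\leftarrow sX_i\quad(s\in S_0).
\]
None of these operations reads an individual bit of a register. They are
nevertheless enough to follow any routing rule.

\begin{lemma}[Routing by a register machine]\label{lem:machine}
For every routing rule there is one register machine, with a \emph{display}
register and a \emph{program} register, such that the following holds whenever
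$|G|/m$ exceeds a suitable constant. There is an injection $x\mapsto\hat x$ of
$\{0,1\}^m$ into $R$, and from a suitable initial configuration the run is divided
into rounds. A round that starts with display $\hat x$ and program $\hat p$ never
writes to the program register, and it writes to the display only in its last
step, setting it to $\widehat{F_p(x)}$. The round takes between $m+2$ and
$|G|^{O(1)}t_F(m)$ steps.
\end{lemma}

We fix this machine and define the patterns by $\bd^x=\pi\,\hat x\bc$. Write
$\sigma$ for a configuration of the machine and $\sigma^+$ for the next one. We
spread $\sigma$ over \emph{sites} $g\in G$. In the binary word $\Enc(\sigma)$,
site $g$ holds a copy of the control state and the bits $(X_i\bc)(g,s)$ for all
$i$ and $s$. The number $b$ of bits per site is a constant.

\begin{lemma}[A self-correcting step]\label{lem:local}
For every $\varepsilon>0$ there is a local map $\Phi$ on $\{0,1\}^{b|G|}$ with the
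following property. For every $\sigma$ and every set $E$ of at most $\rho|G|/8$
sites, there is a set $E'$ of at most $\varepsilon|G|$ sites such that $\Phi$ sends
any word that agrees with $\Enc(\sigma)$ outside $E$ to a word that agrees with
$\Enc(\sigma^+)$ outside $E'$.
\end{lemma}

It matters that $E'$ does not depend on the contents of the sites in $E$, because
a faulty oscillator need not represent either binary value. From now on we fix
\[
\beta=\frac\rho{100},\qquad \varepsilon=\frac{\beta}{32\pi b},
\]
and the corresponding map $\Phi$.

\section{A three-layer Kuramoto network for autonomous recall}\label{sec:arch}

We build the network in three stages. The logic layer computes $\Phi$ under a
time-dependent energy. The mediator layer produces this energy from fixed
couplings and periodic external fields. The clock layer produces the fields.

\paragraph{Logic layer.}
Regard each output bit $\Phi_\iota$ as a function of a bounded set of input bits
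that includes the bit $\iota$ itself. For each bit $\iota$ and value
$v\in\{0,1\}$, create a \emph{state oscillator} $(\iota,v)$. Its target phase
$\vartheta^\sigma_{(\iota,v)}$ is $0$ if bit $\iota$ of $\Enc(\sigma)$ equals $v$,
and $\pi$ otherwise. For \emph{every} partial assignment of the inputs of
$\Phi_\iota$ that forces $\Phi_\iota=v$, create a \emph{gate oscillator}. Draw a
wire to this gate from each state oscillator named in the assignment, and a wire
from the gate to $(\iota,v)$. This is the hazard-free form of Huffman
\cite{Huffman}.

Wires are a bookkeeping device and are not edges of the final network. Every
logic oscillator has an outgoing wire, and the in- and out-degrees are at most a
constant $D$. If oscillator $i$ has $d_i$ incoming wires, its bias is
$\mu_i=1-d_i$ for a gate and $\mu_i=d_i-1$ for a state oscillator. Let
$\chi_i(t)$ be the indicator of $\cos t>0$ for a state oscillator and of
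$\cos t\le0$ for a gate. For a large constant $A$, the \emph{ideal dynamics} are
\begin{equation}\label{eq:ideal}
d\vartheta=-\nabla U(t,\vartheta)\,dt+dW,\qquad
U=-A\sum_i\mu_i\cos\vartheta_i-\frac12\sum_{j\to i}\chi_j(t)\,(A\cos\vartheta_j+\cos\vartheta_i)^2 .
\end{equation}
An active wire holds its source with strength of order $A^2$ and drives its
destination with strength of order $A$. This difference gives the wire a
direction.

\paragraph{Mediator layer.}
We say that an oscillator with phase $\vartheta$ feels the \emph{field}
$Z\in\mathbb C$ if its drift contains the term $\Im(Ze^{-\ii\vartheta})$. A fast
oscillator in the field $Z$ aligns with it and contributes the energy $-|Z|$. For
two such oscillators in nearly opposite fields, the odd terms cancel:
\begin{equation}\label{eq:expand}
|Kz+\sqrt Kw|+|-Kz+\sqrt Kw|=2K|z|+Q_z(w)+O(1/K),\qquad
Q_z(w)=\frac{(\Im(w\bar z))^2}{|z|^3}.
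\end{equation}
This follows from $|1+y|+|1-y|=2+(\Im y)^2+O(|y|^4)$. It also holds for the
gradients in $w$, uniformly for $w$ and $z\ne0$ in compact sets. The next lemma
shows that the forms $Q_z$ can reproduce the switching in \eqref{eq:ideal}.

\begin{lemma}[Switching with one frequency]\label{lem:kernel}
Let $\chi$ be the indicator of $\cos t>0$ or of $\cos t\le0$. For every $\eta>0$
there are finitely many nonvanishing functions
$z_l(t)=\alpha_l+\alpha_l'e^{\ii t}$, with $\alpha_l,\alpha'_l\in\mathbb C$, such
that
\[
\int_0^{2\pi}\sup_{|w|\le1}\Bigl|\sum_lQ_{z_l(t)}(w)-\tfrac12\chi(t)(\Re w)^2\Bigr|\,dt\le\eta .
\]
\end{lemma}

\begin{proof}
Let $z(t)=1+s-e^{\ii t}$ with $s>0$, and let $I_s=\int_0^{2\pi}|z|^{-1}dt$. As
$s\to0$ we have $I_s\to\infty$, while $|z|^{-1}$ stays bounded away from
$t\in2\pi\mathbb Z$. Hence $k_s=(I_s|z|)^{-1}$ is an approximate identity, and
$\frac12\chi*k_s\to\frac12\chi$ in $L^1$. For fixed $s$ this convolution is a
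uniform limit of Riemann sums $\sum_lc_lk_s(t-t_l)$ with $c_l>0$ and
$\sum_lc_l=\pi/2$. Since $\Re z>0$, expanding the square gives, for $|w|\le1$,
\[
\bigl|Q_z(w)-(\Re w)^2/|z|\bigr|\le2\Re(1/z),
\qquad\text{and}\qquad
\int_0^{2\pi}2\Re(1/z)\,dt=\frac{4\pi}{1+s}.
\]
Put $z_l(t)=(I_s/c_l)\,z(t-t_l)$. Then $\sum_lQ_{z_l}$ differs from
$\sum_lc_lk_s(t-t_l)(\Re w)^2$ by at most $2\pi^2/I_s$ in the stated norm. Take
$s$ small and then the Riemann sum fine.
\end{proof}

For each wire $j\to i$, take the functions $z_l$ for $\chi_j$. For each $l$ add two
\emph{mediators}, which feel the fields $Kz_l(t)$ and $-Kz_l(t)$. Join each
mediator to $j$ by an undirected edge of weight $A\sqrt K$ and to $i$ by an
undirected edge of weight $\sqrt K$. Let logic oscillator $i$ feel the constant
field $A\mu_i$, and discard the energy $U$. The result is the \emph{driven
network}. It is a noisy Kuramoto network of $n_1=\Theta(|G|)$ oscillators with
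zero natural frequencies, in which oscillator $i$ feels an external field
$\alpha_{i,0}+\alpha_{i,1}e^{\ii t}$.

\paragraph{Clock layer.}
Create ten populations, indexed by $(a,j)\in\{0,1\}\times\mathbb Z/5$, each with
$n_2=\Lambda n_1$ oscillators of natural frequency $a$. Inside a population use
the weight matrix $2K_cP_c$, where $P_c$ is the normalized adjacency matrix of a
regular multigraph and
\begin{equation}\label{eq:expander}
\|P_c-n_2^{-1}\mathbf 1\mathbf 1^\top\|_{2\to2}\le K_c^{-2}.
\end{equation}
A fixed power of a constant-degree expander \cite{Friedman} has this property,
with a degree that depends only on $K_c$. Loops exert no force and are deleted.
Join population $(a,j)$ to population $(a,j+1)$ by a perfect matching of unit
weights.

Finally we replace the external fields by edges. The fifth roots of unity span
$\mathbb C$ over $\mathbb R$ and sum to zero, so we can write
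\[
\alpha_{i,a}=\sum_j\alpha_{i,a,j}\,e^{2\pi\ii j/5},\qquad 1\le\alpha_{i,a,j}\le C_1 .
\]
Split each population into $n_1$ blocks of size $\Lambda$, one for each driven
oscillator $i$. Join $i$ to every member of its block in population $(a,j)$ with
weight $\alpha_{i,a,j}/\Lambda$. If all phases in population $(a,j)$ were equal to
$\varphi+at+2\pi j/5$, these edges would give exactly the required fields in the
frame rotated by $\varphi$. For each bit $\iota$ of the display register, the
readout edge is one of the edges from $(\iota,0)$ to population $(0,0)$.

The resulting network is autonomous and has the form \eqref{eq:model}, with
$n=\Theta(|G|)$. Its parameters will be chosen in the order
\[
A,\quad (z_l),\quad K,\quad \gamma,\quad \Lambda,\quad K_c,\quad \varepsilon_0,
\]
where $\gamma$ is a tolerance for the clock introduced in
Section~\ref{sec:clock}.

\section{Stability analysis of the three layers}\label{sec:analysis}

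We analyze one period, that is, a time interval $[t_0,2\pi]$ with $|t_0|\le1$. Its
length lies between $5$ and $8$. Two tools are used for all the layers.

The first is Gr\"onwall's inequality. Suppose that a drift $B$ satisfies
$|\partial_jB_i|\le L_{ij}$ with $\sum_iL_{ij}\le L$ for every $j$. If
$y=\int B(t,y)\,dt+f$ and $y'=\int B(t,y')\,dt+f'$ on an interval of length at most
$8$, then
\begin{equation}\label{eq:gronwall}
\sum_i\sup_t|y_i-y_i'|\le e^{8L}\sum_i\sup_t|f_i-f_i'| .
\end{equation}
For each of our networks $L$ is a constant, because the degrees and weights are
bounded.

The second is a Lyapunov function for a single oscillator. Without noise, an
oscillator can remain opposite to its target forever. The function below is
sharply concave there, and so it captures the escape caused by the noise.

\begin{lemma}[Locking from any phase]\label{lem:lock}
For $K\ge4$ let $f_K(u)=\log\frac{2+4/K}{1+\cos u+4/K}$. Then
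$\frac13(1-\cos u)\le f_K(u)\le(1-\cos u)\log K$ and $|f_K'|\le\sqrt K$. If
$\kappa\ge K$, $q^2\le K/8$, and $\frac12\le\nu\le2$, then
\begin{equation}\label{eq:lyap}
(-\kappa\sin u+q)f_K'(u)+\frac\nu2f_K''(u)\le1-\frac K{64}(1-\cos u).
\end{equation}
\end{lemma}

\begin{proof}
As a function of $y=1-\cos u\in[0,2]$, $f_K=-\log(1-y/(2+4/K))$ is convex and
vanishes at $0$. Its tangent and its chord give the first two bounds. Put
$\Gamma=1+\cos u+4/K$. Then $f_K'=\sin u/\Gamma$, and
$\sin^2u\le2\Gamma\le K\Gamma^2$. The left side of \eqref{eq:lyap}, multiplied by
$\Gamma$, equals
\[
-\kappa\sin^2u+q\sin u+\frac\nu2\cos u+\frac{\nu\sin^2u}{2\Gamma}.
\]
The last three terms are at most $\frac K4\sin^2u+\frac18$, $\Gamma-\frac14$, and
$\frac K4\sin^2u$, respectively. The total is thus at most
$\Gamma-\frac K2\sin^2u-\frac18$. It remains to note that
$\frac K{64}(1-\cos u)\Gamma\le\frac K{64}\sin^2u+\frac18$.
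\end{proof}

Suppose that, up to a stopping time $\tau\le8$, a process $u$ has drift
$-\kappa\sin u+q$ and quadratic variation rate $\nu$, where $\kappa,q,\nu$ are
adapted and satisfy the bounds of the lemma. It\^o's formula gives, for any $u(0)$,
\begin{equation}\label{eq:occupation}
\E\int_0^\tau(1-\cos u)\,dt=O\Bigl(\frac{\log K}K\Bigr).
\end{equation}
Now let $du=-\kappa\sin u\,dt+dW$, and fix $0<\eta<1/5$. With probability tending
to $1$ as $K\to\infty$, uniformly in $\kappa$, $\tau$, and $u(0)$,
\begin{equation}\label{eq:trap}
|u|\le\eta\ \text{ on }[\tfrac14,\tau],
\qquad\text{and, if }|u(0)|\le1,\qquad
|u|\le|u(0)|+\eta\ \text{ on }[0,\tau].
\end{equation}
Indeed, for $|u|$ to cross upward a band of width $\eta/2$ inside $[\eta/2,6/5]$,
there must be times $s<t$ with $|W(t)-W(s)|\ge\eta/2+K\sin(\eta/2)(t-s)$. By
uniform continuity of $W$, the probability of this event tends to $0$. This proves
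the second claim. It also proves the first, because by \eqref{eq:occupation} the
probability that $\tau\ge1/4$ and $|u|>\eta/2$ throughout $[0,1/4]$ tends to $0$.

\subsection{Logic layer: holding and writing}

With sums taken over the state oscillators, define
\[
\err_\sigma(\vartheta)=\frac1{|G|}\sum_i|\vartheta_i-\vartheta_i^\sigma|,\qquad
J_1=\err_{\sigma^+}(\vartheta(2\pi)),\qquad
J_2=\frac1{|G|}\sum_{i:\ \vartheta_i^\sigma=\vartheta_i^{\sigma^+}}\ \sup_{t_0\le t\le2\pi}|\vartheta_i(t)-\vartheta_i^\sigma| .
\]
Thus $J_1$ is the error at the end of the period, and $J_2$ is the error during
the period of those bits that should not change.

\begin{lemma}[One ideal period]\label{lem:logic}
If $A$ is large enough, then every solution of \eqref{eq:ideal} with
$\err_\sigma(\vartheta(t_0))\le\beta$ satisfies $\E J_1\le\beta/8$ and
$\E J_2\le\pi\beta+\beta/8$. The initial phases of the gates are arbitrary.
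\end{lemma}

\begin{proof}
The drift of oscillator $i$ is $-H_i\sin\vartheta_i$, where
\[
H_i=A\mu_i+\sum_{j\to i}\chi_j\,(A\cos\vartheta_j+\cos\vartheta_i)
+\chi_i\sum_{i\to l}A\,(A\cos\vartheta_i+\cos\vartheta_l).
\]
For $\vartheta^*\in\{0,\pi\}$, the angle $u=\vartheta_i-\vartheta^*$ therefore has
drift $-\kappa\sin u$ with $\kappa=H_i\cos\vartheta^*$. There are two regimes.

\emph{Holding} ($\chi_i=1$). The incoming wires are off. While $|u|\le6/5$ we have
$\cos u\ge1/3$, so $\kappa\ge A^2/3-A-AD\ge A$. Apply \eqref{eq:trap} up to the exit
time from this interval. If $|u|\le1$ initially, then with probability $1-o(1)$ as
$A\to\infty$ no exit occurs and both conclusions of \eqref{eq:trap} hold.

\emph{Writing} ($\chi_i=0$). The incoming wires are on. As long as
\begin{equation}\label{eq:margin}
\Bigl(\mu_i+\sum_{j\to i}\cos\vartheta_j\Bigr)\cos\vartheta^*\ge\frac12,
\end{equation}
we have $\kappa\ge A/2-D\ge A/4$ for every value of $\vartheta_i$, and
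\eqref{eq:trap} applies. Choose $\eta<1/5$ with $1-\cos2\eta\le1/(2D)$, and let
``near'' mean within $2\eta$. A gate satisfies \eqref{eq:margin} with
$\vartheta^*=0$ if all its inputs are near $0$, and with $\vartheta^*=\pi$ if at
least one input is near $\pi$. A state oscillator satisfies it with
$\vartheta^*=0$ if at least one input is near $0$, and with $\vartheta^*=\pi$ if all
its inputs are near $\pi$.

Let $E$ be the set of sites that contain a state oscillator with initial error
greater than $1$. Then $|E|\le\beta|G|\le\rho|G|/8$, so Lemma~\ref{lem:local}
provides a set $E'$. Call the state oscillators outside $E$ \emph{reliable}. Fix
$i=(\iota,v)$ at a site outside $E'$. If $\vartheta_i^{\sigma^+}=0$, then the values
of $\Enc(\sigma)$ outside $E$ force $\Phi_\iota=v$. Hence one gate feeding $i$ has
only reliable inputs with target $0$, and we select this gate. If
$\vartheta_i^{\sigma^+}=\pi$, then every partial assignment that forces
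$\Phi_\iota=v$ contradicts $\Enc(\sigma)$ outside $E$. Hence every gate feeding $i$
has a reliable input with target $\pi$, and we select all these gates.

The following events involve boundedly many oscillators, so together they have
probability $1-o(1)$. The reliable inputs of the selected gates are within $\eta$
of their targets on $[t_0+\frac14,\frac\pi2]$. This interval is longer than
$\frac14$, so the selected gates are within $\eta$ of $\vartheta_i^{\sigma^+}$ at
time $\frac\pi2$. They are then held within $2\eta$ until time $\frac{3\pi}2$.
Consequently $i$ is within $\eta$ of $\vartheta_i^{\sigma^+}$ at time
$\frac{3\pi}2$, and it is held within $2\eta$ until time $2\pi$. Moreover, if the
target of $i$ does not change and its initial error is $e_i\le1$, then the second
part of \eqref{eq:trap}, used on each of the three subintervals, bounds its error
by $e_i+3\eta$ throughout. If $e_i>1$, its error is trivially at most $\pi e_i$.

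The sites in $E'$ contribute at most $2\pi b\varepsilon=\beta/16$ to each of $J_1$
and $J_2$. Hence $\E J_1$ and $\E J_2-\pi\beta$ are at most
$\beta/16+2b(3\eta+o(1))$. Take $\eta$ small and then $A$ large.
\end{proof}

\subsection{Mediator layer: switching with fixed weights}

The mediators are noisy and may start at any phase. The next lemma, proved in the
Appendix, shows that they still reproduce the energy $U$.

\begin{lemma}[Averaging]\label{lem:average}
The functions $z_l$ and the constant $K$ can be chosen so that the following holds
for every initial state of the driven network. Let $\vartheta$ be its logic
coordinates, and let $\vartheta^\circ$ solve \eqref{eq:ideal} with the same initial
values and the same Brownian motions. Then
$\E\sum_i\sup_{[t_0,2\pi]}|\vartheta_i-\vartheta_i^\circ|\le\beta|G|/16$.
\end{lemma}

A bound in expectation is not enough for an exponentially long run. We strengthen
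it with Gaussian concentration on Wiener space \cite{Ledoux}: if a functional
satisfies $|J(W+h)-J(W)|\le L'\|\dot h\|_{L^2}$ for all Cameron--Martin shifts $h$,
then $\Pr[J>\E J+s]\le e^{-s^2/(2L'^2)}$. By \eqref{eq:gronwall} and the
Cauchy--Schwarz inequality, $J_1$ and $J_2$ have this property in the driven
network, with $L'=e^{8L}\sqrt{8n_1}/|G|=O(|G|^{-1/2})$. Take $s=\beta/16$. By
Lemmas~\ref{lem:logic} and~\ref{lem:average}, the driven network started with
$\err_\sigma\le\beta$ satisfies
\begin{equation}\label{eq:driven}
\Pr\bigl[J_1\le\tfrac14\beta\ \text{ and }\ J_2\le(\pi+\tfrac14)\beta\bigr]\ge1-2e^{-c|G|}.
\end{equation}
Here and below $c$ denotes a positive constant whose value may change.

\subsection{Clock layer: self-repairing timing}\label{sec:clock}

For one population let $\langle\cdot\rangle$ denote the average over its members,
and put
\[
re^{\ii\psi}=\langle e^{\ii\theta}\rangle,\qquad V=\langle f_{K_c}(\theta-\psi)\rangle .
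\]
For $0<s\le1$ we call the clock \emph{$s$-aligned}, with \emph{frame} $\varphi$ and
\emph{offset} $t_0$, if $|t_0|\le s$, every population has $r>0$ and
$V\le sK_c^{-3/4}$, and
\[
\psi_{a,j}=\varphi+at_0+\frac{2\pi j}5+y_{a,j},\qquad
\sum_jy_{a,j}=0,\qquad \sum_jy_{a,j}^2\le(s\gamma)^2\qquad(a=0,1).
\]
For small $\gamma$, the frame and the offset are determined by the state.

\begin{lemma}[The clock repairs itself]\label{lem:clock}
Let $\gamma$ be small enough, and then let $\Lambda$ and $K_c$ be large enough.
Suppose that $\xi=0$ and that at time $t_0$ the clock is $1$-aligned with frame
$\varphi$ and offset $t_0$. Whatever the state of the other oscillators, the
following hold with probability at least $1-e^{-c|G|}$.
\begin{enumerate}
\item[(i)] Throughout $[t_0,2\pi]$, every population satisfies
$|\psi_{a,j}-\varphi-at-2\pi j/5|\le2\gamma$ and
$\langle|\theta-\psi|\rangle\le C_0K_c^{-3/8}$, where $C_0$ is absolute.
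\item[(ii)] At time $2\pi$ the clock is $\frac12$-aligned, with a frame within
$\gamma$ of $\varphi$.
\end{enumerate}
\end{lemma}

Part~(i) says that the fields are accurate for the whole period. Part~(ii) says
that the clock ends the period with half the tolerance it was allowed at the
start. The proof is in the Appendix.

\subsection{Combined behavior: one step per period}

A state of the full network \emph{represents} $\sigma$ if its clock is $1$-aligned,
with some frame $\varphi$, and $\err_\sigma(\theta-\varphi)\le\beta$.

\begin{proposition}[One period]\label{prop:period}
The parameters can be chosen so that the following holds whenever
$\sum_i|\xi_i|\le\varepsilon_0n$. Suppose that at a stopping time the state
represents $\sigma$, with offset $t_0$. With conditional probability at least
$1-e^{-c|G|}$, the state represents $\sigma^+$ after a further time $2\pi-t_0$. On
the same event, if the display is $\hat x$ in both $\sigma$ and $\sigma^+$, then
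$\|\bd(t)-\bd^x\|\le\rho/10$ throughout this interval.
\end{proposition}

\begin{proof}
Restart the Brownian motions at the stopping time and label that time $t_0$.
Suppose first that $\xi=0$. Let $\vartheta$ be the driven network started from the
corresponding coordinates of $\theta(t_0)-\varphi$, with the same Brownian motions.
We work on the intersection of the events in \eqref{eq:driven} and
Lemma~\ref{lem:clock}.

The true phases $\theta_i-\varphi$ obey the equations of the driven network, up to
drift errors whose absolute values sum to at most
$10C_1n_1(2\gamma+C_0K_c^{-3/8})$. Neither $C_1$ nor the constant $L$ of the driven
network depends on $\gamma$, $\Lambda$, or $K_c$. For small $\gamma$ and large
$K_c$, \eqref{eq:gronwall} therefore gives
\[
\sum_i\sup_t|\theta_i-\varphi-\vartheta_i|\le\beta|G|/8 .
\]
Passing to the new frame changes $\err_{\sigma^+}$ by at most $2b\gamma\le\beta/8$.
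At time $2\pi$ the clock is thus $\frac12$-aligned, and $\err_{\sigma^+}\le\beta/2$
in the new frame. If the display stays equal to $\hat x$, then bounding the two ends
of the readout edges separately gives
\[
\|\bd(t)-\bd^x\|\le\frac{|G|}N\Bigl(J_2+\frac\beta8\Bigr)+2\gamma+\frac{n_2}NC_0K_c^{-3/8}\le5\beta .
\]
The last step uses that $n_2/N$ is bounded by a constant fixed before $K_c$.

Now restore $\xi$, keeping the initial state and the Brownian motions. By
\eqref{eq:gronwall} for the full network, the phases change by $O(\varepsilon_0n)$
in total, uniformly over the period. The numbers $n,n_2,N,|G|$ are comparable, and
$r$ is close to $1$. Hence $\psi$, $V$, the frame, the offset, $y$,
$\err_{\sigma^+}$, and the readout error all change by $O(\varepsilon_0)$. Each
required inequality was proved with a factor of two to spare, since
$10\beta=\rho/10$. They all persist if $\varepsilon_0$ is small enough.
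\end{proof}

Each period is measured by the network's own clock and in its own frame. The frame
and the accumulated timing error may therefore wander without affecting the order
of recall.

\section{Sequence capacity}\label{sec:capacity}

We can now iterate Proposition~\ref{prop:period} an exponential number of times.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a large constant $C_2$, choose $\ell$ with $C_2m\le|G|<8C_2m$. Part~(i) holds
by construction. Part~(ii) follows from Lemma~\ref{lem:code}(ii), applied to
$X=\hat x+\hat y\ne0$.

For (iii), let $\sigma$ be the initial configuration with program $\hat p$ and
display $\hat x_0$. In the cue, give population $(a,j)$ the phase $2\pi j/5$, give
the state oscillators their targets $\vartheta^\sigma$, and set the other phases to
$0$. As in the last paragraph of the preceding proof, every state within
$\varepsilon_0n$ of the cue represents $\sigma$ when $\varepsilon_0$ is small.

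By Lemma~\ref{lem:machine}, the first $2^m$ rounds take at most
$2^{O(m)}|G|^{O(1)}$ steps. Applying Proposition~\ref{prop:period} to one step after
another, the probability that any of them fails is at most
\[
2^{O(m)}\,|G|^{O(1)}\,e^{-c|G|}.
\]
The constants here do not depend on $C_2$, so this is at most $2^{-m}$ for large
$C_2$. Let $T_k$ be the time at which $k$ rounds have been completed. Each step
lasts between $5$ and $8$ time units, which gives the bounds on $T_{k+1}-T_k$. The
display is constant during all steps of a round except the last, which gives the
bound on the readout.
\end{proof}

\begin{corollary}[Exponential capacity in the total size]\label{cor:exp}
There is an absolute constant $C$ such that, for every $m$, one network satisfying
Theorem~\ref{thm:main}(i) traverses $2^m\ge2^{n/C}$ distinct patterns in any of
$2^{m-1}$ different cyclic orders. The cue selects the order, and the whole
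traversal is correct with probability at least $1-2^{-n/C}$.
\end{corollary}

\begin{proof}
Take $F_p(x)=x+p\bmod2^m$ and let $p$ range over the odd residues.
\end{proof}

The order can also be changed while the network runs, by acting on phases alone.

\begin{corollary}[Reprogramming during a run]\label{cor:switch}
Suppose that at each time $T_k$ the state oscillators of the program register are
reset, relative to the current frame, to the targets for a program $p_k$ that may
depend on the past. Then Theorem~\ref{thm:main}(iii) holds with
$x_{k+1}=F_{p_k}(x_k)$.
\end{corollary}

\begin{proof}
A reset leaves the clock unchanged and makes the error of the reset oscillators
zero. The new state therefore represents the same configuration with program
$\hat p_k$, and the preceding induction applies.
\end{proof}

Finally, we show that exponential growth is the best possible, even with
asymmetric or negative weights.

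\begin{proposition}[Upper bounds]\label{prop:upper}
Consider any network \eqref{eq:model} with any readout edges.
\begin{enumerate}
\item[(i)] At most $\lceil4\pi/\eta\rceil^n$ states have readouts at pairwise
distance at least $\eta$.
\item[(ii)] Suppose that $\xi=0$ and $\sum_j|a_{ij}|\le L$ for all $i$. For any two
initial states, the laws of $\theta(t)$ are at total variation distance at most
$\bigl(1-\frac12e^{-(2L+\pi)^2n/2}\bigr)^{\lfloor t\rfloor}$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), divide the circle into $\lceil4\pi/\eta\rceil$ equal half-open arcs. Two
states in the same product of arcs have readouts at distance less than $\eta$.

For (ii), write the second initial state as $\theta(0)+h$ with
$h\in[-\pi,\pi]^n$. On $[0,1]$ the process $\theta(t)+(1-t)h$ starts at the second
state and ends at $\theta(1)$. It solves \eqref{eq:model} with an extra drift of
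size at most $2L+\pi$ in each coordinate. By Girsanov's theorem, the relative
entropy $H$ between the two laws at time $1$ is at most $(2L+\pi)^2n/2$. The
Bretagnolle--Huber inequality \cite{BH} bounds their total variation distance by
$1-\frac12e^{-H}$. This holds for every pair of initial states, so by the Markov
property the bound multiplies over successive unit intervals.
\end{proof}

Part~(i) limits the number of distinguishable patterns to $e^{O(n)}$. Part~(ii) says
that a network with bounded coupling forgets its cue, and with it the program,
within time $e^{O(n)}$. Corollary~\ref{cor:exp} attains both limits up to the
constant in the exponent.

\section{Discussion and future work}

We have shown that storage, routing, timing, and error correction can all be
carried out by one Kuramoto network with fixed, symmetric, positive weights. The
separation between memories and order proposed in \cite{GP} is retained, since the
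patterns do not depend on the program. The capacity is now exponential in the
total number of state variables, and it survives noise of fixed intensity.

The result has limitations, which suggest further questions. First, the constants
come from nested limits and are far too large for hardware. It would be useful to
find smaller circuits and realistic noise thresholds. Second, our memories are
arbitrary $m$-bit words displayed through a fixed code, whereas \cite{GP} stores
continuous phase patterns. Third, the order must have a short description. We do
not store an arbitrary successor table on all $2^m$ patterns, which would take
$m2^m$ bits. Fourth, even for a simple rule the dwell time grows polynomially with
$m$, and we do not know whether the same capacity is possible with bounded dwell
time. Finally, our graph contains expanders. The capacity of a noisy oscillator
array with short connections in the plane remains to be determined.

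\appendix
\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:code}}

\begin{proof}
Put $\delta_0=1/40$, so that $\rho=\delta_0^2/8$.

\emph{Step 1: the graph.} The matrices in $S_0$ generate the level-two congruence
subgroup of $\mathrm{SL}_2(\mathbb Z)$, and $G$ is a congruence quotient of this
subgroup. By Selberg's theorem, the Cayley graphs of these quotients with respect
to a fixed generating set have a spectral gap bounded below independently of
$\ell$ \cite[Chapter~4]{Lubotzky}. Since $I\in S_0$, their spectra are also bounded
away from $-1$. Let $S$ be the multiset of all products of a large fixed number of
elements of $S_0$. Then $P$ is symmetric, and its norm $\lambda$ on functions of
mean zero satisfies $\lambda^2\le\delta_0^3/64$. This gives (i), and $\Delta$ can be
made as large a constant as we wish.

\emph{Step 2: the code.} Let $H_1,H_2$ be independent uniform binary matrices with
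$\Delta'=\lfloor\Delta/4\rfloor$ rows and $\Delta$ columns. Their $2\Delta'$ rows are
dependent with probability at most $2^{2\Delta'-\Delta}$. The binary entropy of
$\delta_0$ is less than $0.17$, so each kernel contains a nonzero word of weight less
than $\delta_0\Delta$ with probability at most $2^{0.17\Delta-\Delta'}$. For large
$\Delta$ we can fix $H_1,H_2$ for which none of these events occurs.

View $(g,s)\in G\times S$ as an edge from a left vertex $g$ to a right vertex $gs$.
The code consists of the words whose restriction to the edges at each left vertex
lies in $\ker H_1$, and at each right vertex in $\ker H_2$. Writing
$y_s=\sum_gy(g,s)g\in R$, these conditions read
\[
\sum_sH_1(i,s)\,y_s=0,\qquad\sum_sH_2(i,s)\,y_ss=0\qquad(1\le i\le\Delta').
\]
They have the form $y\mathsf H=0$ for a $\Delta\times2\Delta'$ matrix $\mathsf H$ over
$R$. In particular, the code is closed under left multiplication by $R$.

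The homomorphism $R\to\mathbb F_2$ that sends every $g$ to $1$ turns $\mathsf H$ into
a matrix of rank $2\Delta'$. Its kernel is a nilpotent ideal, because $G$ is a
$2$-group \cite{Jennings}. A square matrix that is invertible modulo a nilpotent
ideal is invertible. Hence some $2\Delta'$ rows of $\mathsf H$ form an invertible
matrix over $R$. Set the coordinates of $y$ indexed by the other rows equal to $1$,
and solve $y\mathsf H=0$ for the rest. This gives $\bc$, and every $X\bc$ is a
codeword.

\emph{Step 3: decoding.} Following \cite{Zemor}, let $\Dec$ replace the word at each
left vertex by a nearest element of $\ker H_1$, and then do the same on the right
with $\ker H_2$. Let $V_L$ be the set of left vertices with at least
$\delta_0\Delta/2$ edges in $E$. Then
$|V_L|\le2|E|/(\delta_0\Delta)\le\delta_0|G|/4$, and after the first stage only edges
at $V_L$ can be wrong. Let $V_R$ be the set of right vertices with at least
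$\delta_0\Delta/2$ edges to $V_L$. After the second stage all errors lie in the set
$E'$ of edges at $V_R$. The expander mixing lemma gives
\[
\frac{\delta_0}2|V_R|\le\frac{|V_L||V_R|}{|G|}+\lambda\sqrt{|V_L||V_R|}.
\]
Thus $|V_R|\le16\lambda^2|V_L|/\delta_0^2$ and
$|E'|\le32\lambda^2|E|/\delta_0^3\le|E|/2$, which is (iii).

For (ii), suppose that the support $E$ of $X\bc$ has size at most $\rho N$. The word
$X\bc$ agrees with $0$ outside $E$ and is fixed by $\Dec$. By (iii), $|E|\le|E|/2$, so
$X\bc=0$. One entry of $\bc$ equals $1$, and therefore $X=0$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:machine}}

\begin{proof}
We find a basis of $R$ in which coordinates can be read by zero tests, and then
use the registers as tapes.

\emph{Step 1: a triangular basis.} Let $G(j)$ consist of the elements of $G$
congruent to $I$ modulo $2^j$. For $1\le j<\ell$, the quotient $G(j)/G(j+1)$ is the
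additive group of binary $2\times2$ matrices of trace zero, and it is central in
$G/G(j+1)$. It has a basis represented by
\[
\begin{pmatrix}1&2^j\\0&1\end{pmatrix},\qquad
\begin{pmatrix}1&0\\2^j&1\end{pmatrix},\qquad
\begin{pmatrix}1+2^j&0\\0&(1+2^j)^{-1}\end{pmatrix}.
\]
List these matrices for $j=\ell-1,\dots,1$ as $g_1,\dots,g_d$, where $2^d=|G|$. Each
$g_i$ is central and of order two modulo the normal subgroup generated by its
predecessors. For $e\in\{0,1\}^d$ put
$\mon_e=(1+g_1)^{e_1}\cdots(1+g_d)^{e_d}$, and let $\bar e$ be the bitwise complement
of $e$. We claim that, in lexicographic order,
\begin{equation}\label{eq:triangular}
\mon_{\bar e}\,\mon_e\ne0,\qquad \mon_{\bar e}\,\mon_f=0\quad\text{for }f>e .
\end{equation}
The element $1+g_1$ is central and has square zero. If $e_1=0$ and $f_1=1$, it occurs
twice in the product, which therefore vanishes. If $e_1=f_1$, it occurs exactly
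once. Now $(1+g_1)Y=0$ if and only if the image of $Y$ in
$\mathbb F_2[G/\langle g_1\rangle]$ is zero, so \eqref{eq:triangular} follows by
induction on $d$. In particular the $\mon_e$ are linearly independent and form a
basis of $R$. Let $\hat x$ have coordinates $x$ in this basis, padded with zeros.

\emph{Step 2: scratch memory.} The element $g_0$ has order $2^{\ell-1}$. A register
holding $X=g_0^j$ is a counter modulo $2^{\ell-1}$, since we can multiply it by
$g_0^{\pm1}$ and test whether $X+1=0$. With auxiliary counters, the usual loops copy,
double, halve, and test the parity of a counter in $O(2^\ell)$ steps \cite{FMR}.
The machine finds $\ell$ by decrementing zero and repeatedly halving. Each counter
thus serves as $\ell-1$ readable and writable bits. Finitely many counters give the
control $O(\ell)$ bits of scratch memory, with any desired constant, at a cost of
$|G|^{O(1)}$ steps per access.

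By the spectral gap, each $g_i$ is a word of length $O(\ell)$ in $S_0$. The control
finds such a word by exhaustive search in its scratch memory, multiplying matrices
modulo $2^\ell$. It can then multiply a register on the left by $g_i$, by $1+g_i$,
and by any $\mon_e$, in $|G|^{O(1)}$ steps.

\emph{Step 3: tapes.} To flip coordinate $e$ of a register, form $\mon_e\cdot1$ and
add it. To read a coordinate, copy the register to $Y$ and run through the indices
$e$ in increasing order, maintaining $Y=\sum_{f\ge e}y_f\mon_f$. By
\eqref{eq:triangular}, $y_e=1$ exactly when $\mon_{\bar e}Y\ne0$. Test this on a copy
of $Y$, and if $y_e=1$, add $\mon_e$ to $Y$. Stop at the desired index. A register is
therefore a tape of $|G|$ bits with access time $|G|^{O(1)}$.

Keep $m$ in one further register. In a round, the machine copies the program and
the display to work registers and simulates the Turing machine for $F$, keeping the
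head positions in scratch memory. It writes the $m$ output bits one at a time to an
empty register, clears the other work registers, and finally copies the output to
the display. This has all the stated properties.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:local}}

\begin{proof}
Fix a large integer $j$. The map $\Phi$ first computes three things from its input.
It applies $\Dec^j$ to each encoded register. At each site $g$ it takes the bitwise
majority of the control states, weighted by $P^j(g,\cdot)$. At each site it also
forms, for each register, the $P^j$-weighted average of the fraction of ones per
site, and it declares the register zero if this average is below $\rho/2$.

By Lemma~\ref{lem:code}(iii), the decoded registers are correct outside a set of at
most $2^{-j}N$ sites that is determined by $E$. By Lemma~\ref{lem:code}(i) and
Chebyshev's inequality, for any $w:G\to[0,1]$ the function $P^jw$ is within $\rho/8$
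of the mean of $w$, except at $64\cdot4^{-j}|G|/\rho^2$ sites at most. Apply this to
the indicator of $E$, and to the fraction of ones per site in each true codeword
$X_i\bc$. Outside the exceptional sites, the set $E$ has weight at most $\rho/4$. The
majority is then the true control state. Also, each observed average is within
$3\rho/8$ of the true density of ones, which by Lemma~\ref{lem:code}(ii) is either $0$
or greater than $\rho$. All zero tests are therefore correct. The exceptional sets
depend only on $\sigma$ and $E$.

Each site now updates its control state and carries out the indicated operation on
the decoded registers. Copying and addition act within a site. Adding $1$ amounts to
adding the fixed bits $\bc(g,\cdot)$. Multiplying by $s$ amounts to copying from site
$s^{-1}g$. The resulting map is local. Its output is correct outside a set of
$O(2^{-j}|G|)$ sites that depends only on $\sigma$ and $E$, where the implied constant
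is independent of $j$. Take $j$ large.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:average}}

\begin{proof}
We use a corrector, as is standard in stochastic averaging \cite{PS}. In Steps~1
and~2 the functions $z_l$ are fixed, and implied constants may depend on them but
not on $K$. Each logic oscillator has boundedly many mediators, so its drift is
$O(\sqrt K)$.

\emph{Step 1: a mediator follows its total field.} Let $h$ be the phase of a mediator
on the wire $j\to i$. Put $w=Ae^{\ii\vartheta_j}+e^{\ii\vartheta_i}$ and
$Z=\pm Kz_l(t)+\sqrt Kw=|Z|e^{\ii\Psi}$. Then $dh=-|Z|\sin(h-\Psi)\,dt+dW_h$, and
$|Z|\ge cK$ for large $K$. Since
\[
\Psi=\arg(\pm z_l)+\arg\Bigl(1\pm\frac{w}{\sqrt Kz_l}\Bigr),
\]
we have $\partial_t\Psi=O(1)$, and the first and second derivatives of $\Psi$ in
$\vartheta$ are $O(K^{-1/2})$. By It\^o's formula, $u=h-\Psi$ has drift
$-|Z|\sin u+O(1)$ and quadratic variation rate $1+O(1/K)$. Applying
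\eqref{eq:occupation} with $cK$ in place of $K$, we obtain, for any initial phase,
\begin{equation}\label{eq:mediator}
\E\int(1-\cos u)\,dt=O\Bigl(\frac{\log K}K\Bigr),\qquad
\E\int|\sin u|\,dt=O\Bigl(\sqrt{\frac{\log K}K}\Bigr).
\end{equation}

\emph{Step 2: its force averages out.} Let $v\in\{j,i\}$, and let $a\sqrt K$ be the
weight between $v$ and the mediator. Put
$\mathcal B=a\sqrt K\cos(\Psi-\vartheta_v)/|Z|$. Since
$\partial_v|Z|=a\sqrt K\sin(\Psi-\vartheta_v)$, the force on $v$ is
\[
a\sqrt K\sin(h-\vartheta_v)=\partial_v|Z|+\mathcal B|Z|\sin u\cos u+O\bigl(\sqrt K(1-\cos u)\bigr).
\]
The function $\mathcal B$ and its derivatives up to second order in $(t,\vartheta)$
are $O(K^{-1/2})$. Hence $\mathcal B$ has drift $O(1)$ and diffusion coefficients
$O(K^{-1/2})$, and
\[
d(\mathcal B\sin u)=-\mathcal B|Z|\sin u\cos u\,dt+O\bigl(K^{-1/2}+|\sin u|\bigr)dt+d\mathcal M,
\]
where the martingale $\mathcal M$ has quadratic variation $O(1/K)$. Combining the
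last two displays with \eqref{eq:mediator} and Doob's inequality gives
\[
\E\sup_t\Bigl|\int_{t_0}^t\bigl(a\sqrt K\sin(h-\vartheta_v)-\partial_v|Z|\bigr)\,ds\Bigr|
=O\bigl(K^{-1/2}\log K\bigr).
\]

\emph{Step 3: comparison with the ideal dynamics.} By \eqref{eq:expand}, the sum of
$\partial_v|Z|$ over the mediators of the wire is
$\partial_v\sum_lQ_{z_l}(w)+O(1/K)$. The gradient of a quadratic form is controlled by
its supremum on the unit disk. By Lemma~\ref{lem:kernel},
$\partial_v\sum_lQ_{z_l}(w)$ therefore differs from
$\partial_v\bigl(\frac12\chi_j(\Re w)^2\bigr)$ by at most a function of time whose
integral is bounded by $\eta$ times a constant depending only on $A$. The latter
expression is the contribution of the wire to $-\partial_vU$. Summing over wires and
including the bias,
\[
\vartheta_v(t)=\vartheta_v(t_0)-\int_{t_0}^t\partial_vU\,ds+W_v(t)-W_v(t_0)+\mathcal R_v(t),
\qquad
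\E\sup_t|\mathcal R_v|\le C_{A,D}\,\eta+O\bigl(K^{-1/2}\log K\bigr).
\]
Apply \eqref{eq:gronwall} with the drift $-\nabla U$, whose constant $L$ depends only
on $A$ and $D$. The number of logic oscillators per site does not depend on $\eta$ or
$K$. Choosing $\eta$ small and then $K$ large proves the lemma.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:clock}}

\begin{proof}
In this proof write $K$ for $K_c$, and put $v=K^{-3/4}$. Implied constants are
absolute. We assume $\Lambda\ge C_1$ and $n_2\ge K$.

\emph{Step 1: the mean phase.} Fix population $(a,j)$ and let $u_l=\theta_l-\psi$, so
that $\langle\sin u\rangle=0$ and $\langle\cos u\rangle=r$. The drift of $\theta_l$ is
\[
a-2Kr\sin u_l+q_l+e_l .
\]
Here $q_l$ is the force from the two matching edges and the one driven neighbor, so
$|q_l|\le3$. The term $e_l$ is the difference between expander coupling and
all-to-all coupling, and \eqref{eq:expander} gives $\langle|e|\rangle\le2/K$.

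Stop the process if $V$ reaches $2v$. Until then
$1-r=\langle1-\cos u\rangle\le6v$ by Lemma~\ref{lem:lock}. Differentiating
$\psi=\Im\log\sum_le^{\ii\theta_l}$ gives $\partial_l\psi=\cos u_l/(rn_2)$ and
$\sum_l\partial_l^2\psi=\sum_l\sin2u_l/(rn_2)^2=O(1/n_2)$. It\^o's formula and
$\langle\sin u\rangle=0$ now give
\begin{equation}\label{eq:psi}
d\psi=\bigl(a+2K\langle(1-\cos u)\sin u\rangle+\langle q\rangle+O(v)\bigr)dt+d\mathcal M_0,
\qquad d\mathcal M_0=\sum_l\frac{\cos u_l}{rn_2}\,dW_l .
\end{equation}
Consequently $u_l$ has drift $-2Kr\sin u_l+\tilde q_l+e_l$ with
$\tilde q_l=O(K^{1/4})$, and quadratic variation rate $1+O(1/n_2)$. For large $K$ we
have $2Kr\ge K$ and $\tilde q_l^2\le K/8$.

\emph{Step 2: the population stays concentrated.} By \eqref{eq:lyap} and
$|f_K'|\le\sqrt K$,
\begin{equation}\label{eq:V}
dV\le\Bigl(2-\frac K{64}(1-r)\Bigr)dt+d\mathcal M_1 .
\end{equation}
We also use $Y=\langle(1-\cos u)^2\rangle$. The second derivative of $(1-\cos u)^2$ is
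at most $6(1-\cos u)$, and $2|\tilde q\sin u|\le K\sin^2u+1$. Therefore
\begin{equation}\label{eq:Y}
dY\le\bigl(-K\langle(1-\cos u)\sin^2u\rangle+7(1-r)+8/K\bigr)dt+d\mathcal M_2 .
\end{equation}
In each of the martingales $\mathcal M_0,\mathcal M_1,\mathcal M_2$, the coefficient of
every $dW_l$ is $O(\sqrt K/n_2)$. Their quadratic variations are thus $O(K/n_2)$. By
the exponential martingale inequality, with probability at least $1-e^{-c|G|}$ they
all stay within $1/K$ of zero, in all ten populations. We work on this event.

Since $V\le(1-r)\log K$, integrating \eqref{eq:V} with $\lambda_K=K/(64\log K)$ gives
\[
V(t)\le ve^{-\lambda_K(t-t_0)}+\frac2{\lambda_K}+\frac2K .
\]
The last two terms are $o(v)$. For large $K$ the process is therefore never stopped,
and $V(2\pi)\le v/2$. The bound $1-r\le6v$ then gives
$\langle|u|\rangle=O(\sqrt v)$ throughout, which is the second claim in (i).

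\emph{Step 3: the population moves as one oscillator.} Integrating \eqref{eq:V} and
\eqref{eq:Y} over the period gives
\[
K\int\langle1-\cos u\rangle\,dt=O(1),\qquad
K\int\langle(1-\cos u)\sin^2u\rangle\,dt=O(v).
\]
By the Cauchy--Schwarz inequality,
$K\int\langle(1-\cos u)|\sin u|\rangle\,dt=O(\sqrt v)$. By Step~2, applied also to the
neighboring populations,
\[
\langle q\rangle=\sin(\psi_{a,j+1}-\psi_{a,j})+\sin(\psi_{a,j-1}-\psi_{a,j})+O(\sqrt v+C_1/\Lambda).
\]
Substituting into \eqref{eq:psi}, we find that $(\psi_{a,j})_j$ satisfies the integral
equation of a noiseless Kuramoto pentagon with frequency $a$ and unit weights, up to
a uniform error $O(\sqrt v+C_1/\Lambda)$.

\emph{Step 4: the pentagon restores the twist.} Put
$y_j=\psi_{a,j}-\varphi-at-2\pi j/5$. The noiseless pentagon conserves $\sum_jy_j$. On
the subspace $\sum_jy_j=0$, its linearization at $y=0$ is symmetric, with eigenvalues
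at most $-2\cos\frac{2\pi}5\,(1-\cos\frac{2\pi}5)<-0.4$. For small $\gamma$, its
solution from the given initial value has Euclidean norm at most
$\gamma e^{-(t-t_0)/3}$, which is less than $\gamma/4$ at time $2\pi$. For large
$\Lambda$ and $K$, Step~3 and \eqref{eq:gronwall} put the true $y$ within $\gamma/4$ of
this solution. This proves the first claim in (i).

Let $\bar y_a$ be the mean of $y$ in pentagon $a$ at time $2\pi$, so that
$|\bar y_a|\le\gamma/4$. The centered vectors have norm at most $\gamma/2$. The clock is
thus $\frac12$-aligned, with frame $\varphi+\bar y_0$ and offset $\bar y_1-\bar y_0$.
This proves (ii).
\end{proof}

\end{document}
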